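# Local, Level-Independent Convergence of Space-Time Multigrid for Fully Nonlinear Parabolic Systems on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear Space-Time Multigrid V-cycle with damped block-Jacobi smoothing and the direct coarsening $(\tau,h)\to(4\tau,2h)$ of Chaudet-Dumas, Gander and Pogoželskytė. The problem is a fully nonlinear parabolic system $\partial_tu=F(x,t,u,\nabla u,\nabla^2u)$, periodic in space, in any dimension. We assume that it has a classical solution with Hölder continuous derivatives, near which $F$ is sufficiently regular. The scheme is any finite difference Runge–Kutta scheme, explicit or implicit, with nodes in $[0,1]$, that satisfies the strict von Neumann condition at a fixed ratio $\tau/h^2$. The cycle uses pre-smoothing only and a B-spline prolongation.

Suppose that the number of smoothing steps is large enough and the coarsest grid is fine enough, both independently of the finest grid. We prove that the cycle then contracts the residual in a Hölder norm, uniformly in the number of levels, on a mesh-independent neighborhood of the discrete solution. Nested iteration provides a starting value in this neighborhood. For explicit schemes with $N$ space-time unknowns, the result of sequential time stepping is thus obtained to accuracy $\epsilon$ in the maximum norm with work $O(N\log(2/\epsilon))$ and parallel depth $O(\log N\,\log(N/\epsilon))$. For the heat equation with centered differences, the strict von Neumann condition is also necessary for uniform contraction.

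## 1 Introduction

Time stepping remains sequential however many processors are used in space. Parareal [17] and Multigrid Reduction-in-Time (MGRIT) [7] address this with coarse time grids, and Space-Time Multigrid (STMG) [10, 13] coarsens in space as well. Chaudet-Dumas, Gander and Pogoželskytė [6] proposed to coarsen by four in time and two in space, so that $\sigma:=\tau/h^2$ is the same on all levels. They studied this strategy by two-level Local Fourier Analysis for the one-dimensional heat equation with Backward Euler, and left higher order Runge–Kutta methods and higher dimensions open.

Keeping $\sigma$ fixed has a further consequence: the coarse levels inherit the stability of the fine level, even if the scheme is explicit. One may therefore ask whether this coarsening turns any dissipative time-stepping code for a nonlinear parabolic problem into a scalable time-parallel solver.

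The available theory covers much narrower situations. For linear problems, there are convergence proofs for multigrid with coarsening in space only [18, 19], a two-grid Fourier analysis of STMG [10], and a least-squares solver with polylogarithmic parallel complexity [21]. For nonlinear problems, Li, Lin, Wu and Zhou [16] prove linear convergence of two-level Parareal for semilinear equations, and Beranek, Smeets and Stevenson [3] treat space-time discretizations with strongly monotone operators. Nonlinear multilevel methods have been studied experimentally in [2, 8]. We know of no level-independent convergence theorem for a nonlinear V-cycle that coarsens in both space and time.

There are two obstacles. The usual perturbation argument [11] leads from two grids to the W-cycle, whose depth here grows like the square root of the number of time steps. Classical V-cycle theory, on the other hand, relies on an energy inner product. A fully nonlinear system has no such structure, and the second differences of every iterate must be controlled pointwise just to keep the equation parabolic.

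We obtain three results. They concern spatially periodic problems, a fixed $\sigma$, and a cycle with $\nu$ pre-smoothing steps, no post-smoothing and a B-spline prolongation.

1. Suppose that the solution and $F$ are regular (Assumption 1) and that the scheme satisfies the strict von Neumann condition (Assumption 2). For large $\nu$ and a sufficiently fine, fixed coarsest grid, the V-cycle converges locally, with a rate and a radius that do not depend on the number of levels (Theorem 1). For given Hölder exponents, the required $\nu$ depends on the equation only through the range of its principal coefficients. In particular, it does not otherwise depend on the final time or on the strength of the nonlinearity.
2. Under the same conditions, nested iteration removes the need for an initial guess. For explicit schemes, this gives linear work per digit and polylogarithmic depth, without any Jacobian or linear solve (Theorem 2).
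3. For the heat equation with centered differences and solvable stage equations, uniform contraction is possible if and only if the strict von Neumann condition holds (Theorem 3).

Several tools are classical. The full approximation scheme and full multigrid are due to Brandt [4], and we write the residual in terms of the time stepper as in MGRIT [7]. The separation of smoothing from approximation is Hackbusch's [11], and maximum-norm estimates for elliptic multigrid were studied by Reusken [20]. Lemma 1 is a kernel estimate of the kind introduced by John [14] and Widlund [22]. Lemma 2 adapts the usual freezing proof of Schauder estimates; see [1, 9] for other discrete versions. Lemma 8 rests on B-spline subdivision [5, 15]. The main new steps are Lemmas 7 and 9, which control the nonlinear residual through arbitrarily many levels. They allow us to sum the two-grid errors scale by scale in a Hölder norm.

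Sections 2 and 3 describe the problem and the algorithm. Section 4 provides the discrete regularity theory. The smoother is analyzed in Section 5 and the V-cycle in Section 6. Section 7 deals with complexity and with the necessity of the stability condition.

## 2 Model problem

We write $z=(x,t)\in\mathbb R^d\times\mathbb R$ and use the parabolic distance $|z-z'|:=|x-x'|+|t-t'|^{1/2}$. All functions are $1$-periodic in each $x_i$. With $Du:=(u,\nabla u,\nabla^2u)$, we consider for $u$ with values in $\mathbb R^m$ the system

$$\partial_tu=F(z,Du)\quad(0<t\le T),\qquad u(\cdot,0)=u_0. \tag{1}$$

**Assumption 1.** For some $\alpha\in(0,1)$, problem (1) has a solution $u$ such that $\partial_tu$ and $Du$ are $\alpha$-Hölder continuous on $\mathbb R^d\times[0,T]$ for the parabolic distance. On a tube $\{(z,p):|p-Du(z)|<\epsilon_0\}$, the function $F$ is differentiable in $p$, and

$$|F(z,p)-F(z',p')|+|F_p(z,p)-F_p(z',p')|\le C\big(|z-z'|^\alpha+|p-p'|\big).$$

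We set $a(z):=F_p(z,Du(z))$, and $a(x,t):=a(x,0)$ for $t<0$. The part of $a(z)$ that acts on second derivatives is a family $A(z)=(A^{ij}(z))$ of $m\times m$ matrices, called the principal coefficients.

Fix $\sigma>0$ and let $\tau=\sigma h^2$. We denote by $\partial_i$ the forward difference quotient in $x_i$, and by $\partial_\tau$ the backward difference quotient in time. The scheme replaces $Dv$ by $J_hv:=(v,\delta_iv,\delta_{ij}v)$. Here $\delta_iv$ and $\delta_{ij}v$ are fixed finite linear combinations of spatial translates of $\partial_iv$ and $\partial_i\partial_jv$, with real coefficients that sum to one. Centered differences of any order have this form.

In time we use a Runge–Kutta method $(\mathsf a,\mathsf b,\mathsf c)$ with $\sum_i\mathsf b_i=1$ and $0\le \mathsf c_i\le1$. Its stability function is $R(\zeta)=1+\zeta\,\mathsf b^T(I-\zeta\mathsf a)^{-1}\mathbf 1$. The step from $t-\tau$ to $t$ maps a spatial grid function $V$ to $\Psi_h(t,V):=V+\tau\sum_i\mathsf b_ik_i$, where

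$$k_i=F\Big(x,\;t-\tau+\mathsf c_i\tau,\;J_hV+\tau\sum_j\mathsf a_{ij}J_hk_j\Big). \tag{2}$$

For implicit methods, we take the solution of (2) that lies in a fixed small maximum-norm neighborhood of $\partial_tu(\cdot,t)$; see Lemma 3. The discrete solution $U_h$ is determined by $U_h(\cdot,0)=u_0$ and $\mathcal N_h(U_h)=0$, where

$$\mathcal N_h(U)(\cdot,t):=\tau^{-1}\big(U(\cdot,t)-\Psi_h(t,U(\cdot,t-\tau))\big),\qquad 0<t\le T. \tag{3}$$

For constant $A=(A^{ij})$, let $A_h:=\sum A^{ij}\delta_{ij}$ and let $\hat A(\theta)$ be the Fourier symbol of $-h^2A_h$. It does not depend on $h$, and $\hat A(\theta)=\sum A^{ij}\theta_i\theta_j+O(|\theta|^3)$.

**Assumption 2.** The values $A(z)$ lie in a compact set $\mathcal K$ such that, for all $A\in\mathcal K$ and $\theta\in[-\pi,\pi]^d\setminus\{0\}$:

- (parabolicity) the eigenvalues of $\sum A^{ij}\theta_i\theta_j$ have positive real parts;
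- (strict von Neumann condition) for each eigenvalue $\lambda$ of $\hat A(\theta)$, the matrix $I+\sigma\lambda\mathsf a$ is invertible and $|R(-\sigma\lambda)|<1$.

*Remark 1.* Second order centered differences give

$$\hat A(\theta)=\sum_{i,j}A^{ij}\sin\theta_i\sin\theta_j+4\sum_iA^{ii}\sin^4(\theta_i/2).$$

For a scalar equation with $0<A(z)\le\Lambda I$, Forward Euler therefore satisfies Assumption 2 when $\sigma<1/(2d\Lambda)$. For a system in which $\sum A^{ij}\theta_i\theta_j$ has a positive definite symmetric part, the Backward Euler, Crank–Nicolson, Gauss and Radau IIA methods [12] satisfy it for every $\sigma$. Examples include classical solutions of graphical mean curvature flow, of the harmonic map heat flow into a sphere, and of $\partial_tu=\log\det(I+\nabla^2u)+f$ with $I+\nabla^2u>0$. We assume no divergence structure, monotonicity, convexity or maximum principle.

## 3 Space-Time Multigrid

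The levels are $\ell=0,\dots,L$, with $h_\ell=2^{-\ell}h_0$ and $\tau_\ell=\sigma h_\ell^2$. We assume that $1/h_0$ and $T/\tau_0$ are integers, and we write $\mathcal N_\ell$ for $\mathcal N_{h_\ell}$. A function on one grid is also regarded as a function on each coarser grid, by injection.

Let $X_h$ be the space of periodic functions on $h\mathbb Z^d\times\{n\tau:n\in\mathbb Z,\ n\tau\le T\}$ that vanish for $t\le0$. All iterates have the initial value $u_0$. Errors, corrections and residuals are extended by zero, and so belong to $X_h$. We now describe one cycle for $\mathcal N_\ell(U)=g_\ell$, where $g_L=0$.

### 3.1 Smoothing

Fix $\omega\in(0,1)$. On a level $\ell\ge1$, we apply $\nu$ times the update

$$U\leftarrow U+\omega\tau_\ell\big(g_\ell-\mathcal N_\ell(U)\big), \tag{4}$$

and call the result $\bar U_\ell$. Each update needs one call to $\Psi$ per time step, and these calls are independent. For the heat equation, (4) is the damped block-Jacobi smoother of [6].

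### 3.2 Transfer operators

Let $\mathcal M_x$ be full weighting, with stencil $\frac14(1,2,1)$ in each space direction. Let $\mathcal M_t$ be the mean over the times $t,t-\tau,t-2\tau,t-3\tau$. Let $\mathcal I$ be multilinear interpolation in space and time from the next coarser grid. The restriction $\mathcal R$ is $\mathcal M_t\mathcal M_x$ followed by injection, and the prolongation is $\mathcal P:=\mathcal M_t\mathcal M_x\mathcal I$.

*Remark 2.* In [6] the prolongation is $\mathcal I$ itself. Applying $\mathcal I$ over $k$ levels multiplies second differences in space by up to $2^k$, which could move the argument of $F$ out of its domain. The additional averaging prevents this.

### 3.3 Coarse-grid solve

The coarse right-hand side is

$$g_{\ell-1}:=\mathcal N_{\ell-1}(\bar U_\ell)+\mathcal R\big(g_\ell-\mathcal N_\ell(\bar U_\ell)\big). \tag{5}$$

One cycle on level $\ell-1$, started from $\bar U_\ell$, gives a function $V$. The cycle on level $\ell$ then returns $\bar U_\ell+\mathcal P(V-\bar U_\ell)$. On level $0$, the problem is solved by sequential time stepping.

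## 4 Analysis techniques

### 4.1 Norms and constants

We fix $\beta\in(0,\alpha/2)$ and distinguish three kinds of generic constants:

- $C_*$ depends only on $d,m,\alpha,\beta,\sigma,\omega$, the scheme and $\mathcal K$;
- $C$ may also depend on $F$, $u$ and $T$;
- $C_\nu$ may in addition depend on $\nu$.

None of them depends on a mesh size, on $L$, or on the small parameters $\delta,\varepsilon$ introduced below.

For a grid function $f$, let $\|f\|$ be its maximum norm. Let $\operatorname{osc}f$ be the largest difference between its values at two points that are one space step or one time step apart. We set

$$[f]_{\gamma,z}:=\sup_{z'\ne z}\frac{|f(z')-f(z)|}{|z'-z|^\gamma},\qquad [f]_\gamma:=\sup_z\,[f]_{\gamma,z}.$$

The suprema include the times $t\le0$, so that $[\cdot]_\gamma$ is a norm on $X_h$. For $f\in X_h$ and $0<\gamma\le1$, we will often use

$$\|f\|\le C[f]_\gamma,\qquad [f]_\gamma\le C_*h^{-\gamma}\|f\|,\qquad \operatorname{osc}f\le C_*h^\gamma[f]_\gamma. \tag{6}$$

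Let $D_hv:=(v,\partial_iv,\partial_i\partial_jv)$ and $\mathcal Dv:=(D_hv,\partial_\tau v)$. These are measured by the maximum over their blocks, and the differences are taken on the grid under consideration. The lower order blocks satisfy

$$[v]_\gamma+[\partial_iv]_\gamma\le C_*\|\mathcal Dv\|,\qquad 0<\gamma\le1. \tag{7}$$

Only the time increment of $\partial_iv$ needs comment. It is bounded by comparing $\partial_iv$, at both times, with the difference quotient over $\lceil|t-t'|^{1/2}/h\rceil$ cells.

Finally, a coarse difference quotient is an average of translates of the corresponding fine one. Hence injection does not increase $[\mathcal Dv]_\gamma$.

### 4.2 Frozen coefficients

For $A$ in a neighborhood of $\mathcal K$, the symbol $I+\sigma\mathsf a\otimes\hat A(\theta)$ is invertible for all $\theta$. Its inverse defines a spatial convolution $Q_A$. Let $\varphi_A(y)$, $y\in\mathbb Z^d$, be the kernel of $(\mathsf b^T\otimes I)Q_A(\mathbf 1\otimes I)$, so that $\sum_y\varphi_A(y)=I$. The symbols are smooth in $(A,\theta)$. On a compact neighborhood of $\mathcal K$, both kernels are therefore bounded and Lipschitz in $A$ in every polynomially weighted $\ell^1$ norm.

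The time stepper for $\partial_tv=A_hv$ is $G_A=I+\tau\,\varphi_A*A_h$. Its symbol $\hat G_A(\theta)=R(-\sigma\hat A(\theta))$ is the same on every level.

**Lemma 1.** *Let $A\in\mathcal K$, and let $\mu$ be a smooth $2\pi$-periodic matrix function with $\mu(\theta)=O(|\theta|^k)$ for an integer $k\ge0$. For $n\ge0$ and $0\le\gamma\le1$, the kernel $\kappa_n$ with symbol $\mu\hat G_A^n$ satisfies*

$$\sum_y|\kappa_n(y)|\big(|y|+\sqrt{n+1}\big)^\gamma\le c_\mu(n+1)^{(\gamma-k)/2}. \tag{8}$$

*Here $c_\mu$ depends only on $k$, on bounds for finitely many derivatives of $\mu$, and on the data that determine $C_*$.*

*Proof.* Near $\theta=0$, we have $\hat G_A=I-\sigma|\theta|^2B+O(|\theta|^3)$, where $B=\sum A^{ij}\theta_i\theta_j/|\theta|^2$ ranges over a compact set of matrices with spectra in the open right half-plane. The solutions $H$ of $B^*H+HB=I$ are thus uniformly bounded and uniformly positive definite. For small $\theta$, they satisfy $\hat G_A^*H\hat G_A\le(1-c|\theta|^2)H$. For the remaining $\theta$, the matrices $\hat G_A(\theta)$ form a compact set with spectral radii below one. Consequently $|\hat G_A(\theta)^n|\le C_*e^{-cn|\theta|^2}$ on $[-\pi,\pi]^d$.

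A derivative of order $q$ of $\hat G_A^n$ contains $O(n^j)$ products with $j\le q$ differentiated factors. At least $2j-q$ of these factors are differentiated exactly once, and each such factor is $O(|\theta|)$. Up to a constant, the derivative is therefore bounded by

$$\sum_{j\le q}n^j|\theta|^{(2j-q)_+}e^{-cn|\theta|^2}\lesssim(n+1)^{q/2}e^{-cn|\theta|^2/2}.$$

Derivatives of order $q$ of $\mu$ are $O(|\theta|^{(k-q)_+})$. By the Leibniz rule, those of $\mu\hat G_A^n$ are $O\big((n+1)^{(q-k)/2}e^{-cn|\theta|^2/4}\big)$. Fourier inversion, with either no or $d+2$ integrations by parts, yields

$$|\kappa_n(y)|\le c_\mu(n+1)^{-(d+k)/2}\big(1+|y|/\sqrt{n+1}\big)^{-d-2}.$$

Summation over $y$ gives (8). ∎

### 4.3 A discrete Schauder estimate

On $X_h$ we define the frozen operator $\mathcal L_Av(\cdot,t):=\tau^{-1}\big(v(\cdot,t)-G_Av(\cdot,t-\tau)\big)$ and the variable coefficient operator

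$$\mathcal Lv(z):=\partial_\tau v(z)-\sum_y\varphi_{A(z)}(y)\,a(z)\,J_hv(x-hy,t-\tau). \tag{9}$$

Both are invertible by forward substitution in time. The difference $\mathcal Lv(z)-(\mathcal L_{A(z)}v)(z)$ involves only $v$ and $\partial_iv$.

**Lemma 2.** *Let $\gamma\in\{\beta/4,\beta/2,\beta,\alpha\}$ and let $h$ be small enough. For $v\in X_h$ and $f=\mathcal Lv$,*

$$[\mathcal Dv]_\gamma\le C_*[f]_\gamma+C\|\mathcal Dv\|,\qquad [f]_\gamma\le C_*[\mathcal Dv]_\gamma+C\|\mathcal Dv\|,\qquad [\mathcal Dv]_\gamma\le C[f]_\gamma. \tag{10}$$

*Proof.* Let $W:=(\partial_i\partial_jv)_{i,j}$.

*Constant coefficients.* We first show that, for $A\in\mathcal K$ and $\phi=\mathcal L_Av$,

$$|W(z)-W(z')|\le C_*|z-z'|^\gamma\big([\phi]_{\gamma,z}+[\phi]_{\gamma,z'}\big). \tag{11}$$

Duhamel's formula reads $W(z)=\sum_{n\ge0}\sum_y\kappa_n(y)\phi(x-hy,t-n\tau)$, where $\kappa_n$ is the kernel of $\tau\partial_i\partial_jG_A^n$. It has zero sum and satisfies (8) with $k=2$. Its unit differences in $y$ and in $n$ satisfy (8) with $k=3$ and $k=4$.

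Write $|z-z'|=sh$ and, by symmetry, $z'=(x-hy_0,t-m_0\tau)$ with $m_0\ge0$. Put $n_0:=2m_0+\lceil s^2\rceil\le C_*s^2$. On each time slice we may subtract a constant from $\phi$. Subtracting $\phi(z)$, we see that the slices $t-n\tau$ with $n<n_0$ contribute to $W(z)$ at most

$$C_*h^\gamma[\phi]_{\gamma,z}\sum_{n<n_0}(n+1)^{\gamma/2-1}\le C_*(sh)^\gamma[\phi]_{\gamma,z}.$$

Their contribution to $W(z')$ is bounded in the same way, using $[\phi]_{\gamma,z'}$.

A slice with $n\ge n_0$ enters $W(z)-W(z')$ through the kernel $\kappa_n(y)-\kappa_{n-m_0}(y-y_0)$. This kernel has zero sum. Since $|y_0|\le s\le\sqrt n$ and $m_0\le n/2$, its weighted norm as in (8) is at most

$$C_*\big(sn^{(\gamma-3)/2}+s^2n^{(\gamma-4)/2}\big)\le C_*sn^{(\gamma-3)/2}.$$

The sum of these bounds over $n\ge n_0$ is at most $C_*s^\gamma$, which proves (11).

*Variable coefficients.* Let $f_1(\zeta):=(\mathcal L_{A(\zeta)}v)(\zeta)$. By (7), $[f_1]_\gamma\le[f]_\gamma+C\|\mathcal Dv\|$. Fix $z,z'$ and write $\mathcal L_{A(z)}v=f_1+f_2$, where

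$$f_2(\zeta)=\big((\mathcal L_{A(z)}-\mathcal L_{A(\zeta)})v\big)(\zeta).$$

The function $(\mathcal L_A-\mathcal L_{A'})v$ is a convolution of $W$ with a kernel of $\ell^1$ norm at most $C|A-A'|$. Hence $[f_2]_{\gamma,z}\le C\|W\|$. Adding and subtracting $\mathcal L_{A(z')}$ gives

$$[f_2]_{\gamma,z'}\le C|z-z'|^\alpha[W]_\gamma+C\|W\|.$$

We apply (11) when $|z-z'|\le\lambda$ and the trivial bound otherwise. This gives

$$[W]_\gamma\le C_*[f]_\gamma+C\lambda^\alpha[W]_\gamma+(C+2\lambda^{-\gamma})\|\mathcal Dv\|,$$

and the middle term is absorbed for a fixed small $\lambda$. Moreover, (7) and (9) show that $[f-\partial_\tau v]_\gamma\le C_*[W]_\gamma+C\|\mathcal Dv\|$. The first two inequalities in (10) follow.

*Removal of the maximum norm.* The first inequality holds, with the same constants, when all norms are restricted to times up to a grid time $t$. Let $Y(t)$ be the maximum of $|\mathcal Dv|$ up to time $t$. For $t'<t$, we obtain

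$$Y(t)\le Y(t')+(t-t')^{\gamma/2}\big(C_*[f]_\gamma+CY(t)\big).$$

If $t-t'$ is below a fixed threshold, this implies $Y(t)\le2Y(t')+C[f]_\gamma$. For small $h$, a bounded number of such intervals covers $[0,T]$. Since $Y(0)=0$, we get $\|\mathcal Dv\|\le C[f]_\gamma$, and with it the third inequality. ∎

### 4.4 Linearization of the scheme

From now on, $\delta\in(0,1)$ is small and all mesh sizes satisfy $h^{\alpha-\beta}\le\delta$. In particular, $h\le h^\alpha\le\delta h^\beta$. We define

$$\mathcal B_h:=\{u+v:\ v\in X_h,\ [\mathcal Dv]_\beta\le\delta\}.$$

**Lemma 3.** *For small $\delta$, the map $\mathcal N_h$ is well defined and continuously differentiable on $\mathcal B_h$, and $\|\mathcal N_h(u)\|\le Ch^\alpha$. For $u+v\in\mathcal B_h$ and $e\in X_h$,*

$$\big\|\mathcal N_h'(u+v)e-\mathcal Le+q_vD_he\big\|\le C\delta\big(\operatorname{osc}\mathcal De+h^\beta\|\mathcal De\|\big), \tag{12}$$

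*where $q_v(z):=F_p(z,Du(z)+D_hv(z))-a(z)$ for $t>0$, and $q_v:=0$ otherwise.*

*Proof.* Fix $t>0$. Put $p(z):=Du(z)+D_hv(z)$ and $\tilde a(z):=F_p(z,p(z))$, and let $\tilde A$ be the principal part of $\tilde a$. Write (2), with $V=(u+v)(\cdot,t-\tau)$, as $\mathcal H(k):=k-F(\dots)=0$.

The functions $p$, $\tilde a$ and $k_i^0:=F(z,p(z))$ vary by $O(\delta h^\beta)$ between spatial neighbors. Thus $\tau J_hk^0=O(\delta h^\beta)$, and also $J_hV-p=O(\delta h^\beta)$. It follows that $\mathcal H(k^0)=O(\delta h^\beta)$.

The operator $\tau J_h$ is bounded in the maximum norm, and its lower order blocks have norm $O(h)$. For $k$ near $k^0$ we therefore have, in operator norm,

$$\mathcal H'(k)=B+O\big(\delta h^\beta+\|k-k^0\|\big),\qquad (Bk)(x):=\big((I-\tau\mathsf a\otimes\tilde A(z)_h)k\big)(x).$$

The values $\tilde A(z)$ lie within $C\delta$ of $\mathcal K$, so we can define $(Qk)(x):=(Q_{\tilde A(z)}k)(x)$. The kernels of the $Q_A$ have bounded first moments, and $|\tilde A(x-hy,t)-\tilde A(x,t)|\le C\delta h^\beta|y|$. Hence $QB=I+O(\delta h^\beta)$. Since the space is finite-dimensional, $B$ is invertible and $B^{-1}=Q+O(\delta h^\beta)$.

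The map $k\mapsto k-B^{-1}\mathcal H(k)$ is thus a contraction of a ball of fixed small radius around $k^0$. Its fixed point satisfies $k-k^0=O(\delta h^\beta)$. As $k^0-\partial_tu=O(\delta)$, this is the unique solution in a fixed neighborhood of $\partial_tu$. By the implicit function theorem, it is continuously differentiable in $v$. For $v=0$ we may take $\delta=h^{\alpha-\beta}$, which gives $k_i=\partial_tu+O(h^\alpha)$ and $\|\mathcal N_h(u)\|\le Ch^\alpha$.

Differentiate (2) in the direction $e$. Using $\mathcal H'(k)^{-1}=Q+O(\delta h^\beta)$ and freezing $\tilde a$ at $z$, we find

$$\sum_i\mathsf b_ik_i'(x)=\sum_y\varphi_{\tilde A(z)}(y)\,\tilde a(z)\,J_he(x-hy,t-\tau)+O(\delta h^\beta\|\mathcal De\|).$$

Compare this with (9). The kernel $\varphi_{\tilde A(z)}\tilde a(z)-\varphi_{A(z)}a(z)$ has sum $q_v(z)$, and its $\ell^1$ norm with weight $1+|y|$ is at most $C\delta$. Replacing $J_he(x-hy,t-\tau)$ by $D_he(z)$ against this kernel costs at most $C\delta\operatorname{osc}\mathcal De$. This proves (12). ∎

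**Lemma 4.** *Let $\delta$ be small, let $U=u+v$ and $U+e$ belong to $\mathcal B_h$, and put $f:=\mathcal N_h(U+e)-\mathcal N_h(U)$.*

*(i) For $\gamma\in\{\beta/4,\beta/2,\beta\}$, we have $[f-\mathcal Le]_\gamma\le C\sqrt\delta\,[\mathcal De]_\gamma$, and (10) holds for the pair $(e,f)$.*

*(ii) With $\bar a(z):=\int_0^1F_p(z,Du+D_hv+sD_he)\,ds$, we have for $t>0$*

$$|f-\partial_\tau e+\bar aD_he|\le C_*\operatorname{osc}\mathcal De+C\delta h^\beta[\mathcal De]_\beta.$$

*(iii) If $[\mathcal Dv]_\beta\le\delta/2$, $r\in X_h$ and $[r]_\beta\le\delta/C$, then $\mathcal N_h(U^*)=\mathcal N_h(U)+r$ has a unique solution $U^*\in\mathcal B_h$. It is the solution produced by sequential time stepping.*

*Proof.* (i) We have $\|q_v\|\le C\delta$ and, with $s=|z-z'|$,

$$|q_v(z)-q_v(z')|\le C\min\{\delta,\ s^\alpha+\delta s^\beta\}\le C\delta^{1-\beta/\alpha}s^\beta.$$

Hence $[q_vD_he]_\gamma\le C\sqrt\delta\,[\mathcal De]_\gamma$. By (6), the remainder in (12) has maximum norm at most $C\delta h^\gamma[\mathcal De]_\gamma$, and so its $\gamma$-norm is at most $C\delta[\mathcal De]_\gamma$. Integration along the segment from $U$ to $U+e$ gives the first claim. The second follows from Lemma 2 by absorption.

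(ii) Since $\sum_y\varphi_A(y)=I$, formulas (7) and (9) give

$$|\mathcal Le-\partial_\tau e+aD_he|\le C_*\operatorname{osc}\mathcal De+Ch\|\mathcal De\|.$$

We combine this with (12) and integrate along the segment.

(iii) By (i) and Lemma 2, the map $e\mapsto e+\mathcal L^{-1}\big(r-\mathcal N_h(U+e)+\mathcal N_h(U)\big)$ is a contraction of the ball $[\mathcal De]_\beta\le\delta/2$. This gives existence. By (3), each time level of a solution is determined by the previous one. ∎

For $h$ small in terms of $\delta$, we may take $U=u$ and $r=-\mathcal N_h(u)$ in (iii). Thus $U_h$ exists, and

$$[\mathcal D(U_h-u)]_\beta\le Ch^{\alpha-\beta}. \tag{13}$$

## 5 Analysis of the smoother

Let $Z$ denote the delay by one time step. We define

$$S_A:=I-\omega\tau\mathcal L_A=(1-\omega)I+\omega G_AZ,\qquad (Sf)(z):=(S_{A(z)}f)(z).$$

The operator $S$ is bounded in the maximum norm. It describes the nonlinear smoother up to a small error.

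**Lemma 5.** *Let $U\in\mathcal B_h$ have residual $r=g-\mathcal N_h(U)$, and let $e=\omega\tau r$. Then $[\mathcal De]_\beta\le C[r]_\beta$. If $U+e\in\mathcal B_h$, its residual $r^+$ satisfies*

$$[r^+]_\beta\le C[r]_\beta,\qquad \|r^+-Sr\|\le C\delta h^\beta[r]_\beta.$$

*Proof.* Each block of $\tau\mathcal D$ is a bounded combination of translations. This gives the first estimate, and Lemma 4(i) gives the second. Next, $\|\mathcal De\|\le C(\operatorname{osc}r+h^2\|r\|)\le Ch^\beta[r]_\beta$. By (12),

$$\|r^+-(r-\mathcal Le)\|\le C\delta\|\mathcal De\|\le C\delta h^\beta[r]_\beta.$$

Finally, $r-\mathcal Le-Sr$ consists of the lower order terms of $\omega\tau\mathcal Lr$. These are bounded by $Ch\|r\|\le C\delta h^\beta[r]_\beta$. ∎

We will use the following freezing estimate. Let $\Pi$ be a product of at most $C_\nu$ factors $S$ and $\mathcal R$, with values on a grid of step $h$. Let $\Pi_A$ be the same product with $S_A$ in place of $S$. Then

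$$|\Pi f(z)-\Pi_{A(z_0)}f(z)|\le C_\nu h^\alpha\|f\|\qquad\text{if }|z-z_0|\le C_*h. \tag{14}$$

To see this, telescope the difference with the frozen factors on the left. The factors on the right are bounded, and $|(S-S_{A(z_0)})\phi(\zeta)|\le C|\zeta-z_0|^\alpha\|\phi\|$. The kernel of the factors on the left, weighted by $|\zeta-z_0|^\alpha$, has $\ell^1$ norm at most $C_\nu h^\alpha$.

The frozen smoother has the expansion

$$S_A^\nu=\sum_{n=0}^\nu\pi_nG_A^nZ^n,\qquad \pi_n:=\binom\nu n\omega^n(1-\omega)^{\nu-n},$$

where we set $\pi_n=0$ for other $n$. The weights satisfy

$$\sum_n|\pi_n-\pi_{n-1}|\le C_*\nu^{-1/2},\qquad \sum_{n\ge0}\pi_n(n+1)^{-p}\le C_*\nu^{-p}\quad(0\le p\le2). \tag{15}$$

The first sum equals $2\max_n\pi_n$, which is bounded by Stirling's formula. The second bound follows from $\sum_{n\ge0}\pi_n/((n+1)(n+2))\le(\omega\nu)^{-2}$ and Jensen's inequality.

**Lemma 6.** *If $h$ is small enough, depending on $\nu$, then for $f\in X_h$*

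$$\|S^\nu f\|\le C_*\|f\|,\qquad \|S^\nu f-f\|\le C_*(\sqrt\nu\,h)^\beta[f]_\beta,$$

$$\operatorname{osc}S^\nu f\le C_*\nu^{-1/2}\min\big\{\|f\|,\ (\sqrt\nu\,h)^\beta[f]_\beta\big\}.$$

*Proof.* Let $\Gamma_n$ be the kernel of $G_A^n$, so that $S_A^\nu$ has the space-time kernel $\pi_n\Gamma_n(y)$. We measure kernels in $\ell^1$ with the weight $(|y|+\sqrt{n+1})^\gamma$, for $\gamma\in\{0,\beta\}$.

The kernel $\pi_n\Gamma_n$ has sum $I$ and, by (8), norm at most $C_*\nu^{\gamma/2}$. This gives the first two estimates for $S_A$.

Its unit differences in $y$ have norm at most $C_*\sum_n\pi_n(n+1)^{(\gamma-1)/2}\le C_*\nu^{(\gamma-1)/2}$. Its difference in $n$ is

$$(\pi_n-\pi_{n-1})\Gamma_n+\pi_{n-1}(\Gamma_n-\Gamma_{n-1}),$$

which obeys the same bound by (8) and (15). These differences have zero sum, and the third estimate for $S_A$ follows.

We pass from $S_A$ to $S$ by (14). For small $h$, the error $C_\nu h^\alpha\|f\|$ is at most $\nu^{-1/2}\min\{\|f\|,h^\beta[f]_\beta\}$. ∎

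Without a maximum principle, the norm of $S^\nu$ can stay above one for all $\nu$. Multiplying the one-level bounds would then lose too much. The next lemma avoids this loss because, with $\sigma$ fixed, one coarse time step agrees with four fine ones to leading order.

**Lemma 7.** *There is $\nu_1\le C_*$ with the following property. If $\nu\ge\nu_1$ and $h_0$ is small enough, depending on $\nu$, then the product of the operators $\mathcal RS^\nu$ over any $k$ consecutive levels satisfies*

$$\|(\mathcal RS^\nu)^kf\|\le C_*2^{\beta k/2}\|f\|.$$

*Proof.* Write $\|\mu\|_1$ for the $\ell^1$ norm of the kernel with symbol $\mu$. By Lemma 1, $M:=\sup_{A\in\mathcal K,\,n\ge0}\|\hat G_A^n\|_1$ is finite. Choose $K$ such that $M+2\le2^{\beta K/2}$.

Consider the frozen product over $K$ levels, and write $\hat G=\hat G_A$. A coarse convolution applied after injection equals the dilated convolution applied before injection. We can thus move all injections to the left. The averages in $\mathcal R$ and the time delays are scalar convolutions of norm one, and they commute with the other factors. Expanding each $S_A^\nu$, we find that the norm of the frozen product is at most

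$$\sum_{n_0,\dots,n_{K-1}}\pi_{n_0}\cdots\pi_{n_{K-1}}\big\|\hat G(2^{K-1}\theta)^{n_{K-1}}\cdots\hat G(2\theta)^{n_1}\hat G(\theta)^{n_0}\big\|_1. \tag{16}$$

The symbols $\hat G(2^j\theta)$ and $\hat G(\theta)^{4^j}$ have the same Taylor polynomial of degree two. Their difference $\mu_j$ is therefore $O(|\theta|^3)$.

In (16), replace the factors $\hat G(2^j\theta)$, $j\ge1$, by $\hat G(\theta)^{4^j}$ one at a time, from right to left. There are at most $K\nu$ replacements. Each changes the product by a term $\Xi\,\mu_j\hat G^n$ with $\|\Xi\|_1\le M^K$ and $n\ge n_0$. By Lemma 1, this term has norm at most $C_*(n_0+1)^{-3/2}$. After all replacements, the product is a single power of $\hat G$. In view of (15), the sum (16) is at most

$$M+C_*\nu\sum_{n\ge0}\pi_n(n+1)^{-3/2}\le M+C_*\nu^{-1/2}.$$

We choose $\nu_1$ so that this is at most $M+1$. By (14), for small $h_0$ the variable coefficient product over $K$ levels has norm at most $M+2\le2^{\beta K/2}$. Products over fewer levels have norm at most $M^K+1$. Dividing the $k$ levels into groups of $K$ completes the proof. ∎

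## 6 Analysis of the multigrid cycle

The parameters are chosen in the following order. First we fix $\nu\ge\nu_1$. Then we take $\delta$ small, depending on $\nu$. Finally we take $\varepsilon$ and $h_0$ small, depending on $\nu$ and $\delta$. In particular, we require

$$C_\nu(\varepsilon+h_0^{\alpha-\beta})\le\delta/2 \tag{17}$$

for the finitely many constants $C_\nu$ that occur below.

We consider one cycle, started from $U\in\mathcal B_{h_L}$ with residual $r:=-\mathcal N_L(U)$, and assume that $E:=[r]_\beta\le\varepsilon$. Lemmas 3 and 4 give $[\mathcal D(U-u)]_\beta\le C(\varepsilon+h_0^{\alpha-\beta})$. We set

$$\eta:=\nu^{-(\alpha-2\beta)/4},\qquad H_\ell:=(\sqrt\nu\,h_\ell)^\beta E.$$

### 6.1 Action of the prolongation

**Lemma 8.** *Let $w\in X_h$, $k\ge0$ and $f:=\mathcal D\mathcal P^kw$. Each block of $f(z)$ is a convex combination of values of the same block of $\mathcal Dw$ at points within $C_*h$ of $z$. Moreover, $\operatorname{osc}f\le\operatorname{osc}\mathcal Dw$, and for $0<\gamma\le1$ and $s=|z-z'|$,*

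$$|f(z)-f(z')|\le C_*\min\{s^\gamma,\ sh^{\gamma-1}\}\,[\mathcal Dw]_\gamma.$$

*Proof.* Consider one variable, with refinement factor $q\in\{2,4\}$. Let $P_1$ be piecewise constant prolongation, and let $P_{j+1}$ be $P_j$ followed by the mean of $q$ consecutive values. Up to shifts by a bounded number of fine steps, $P_2$ is linear interpolation, and difference quotients satisfy $\partial P_{j+1}=P_j\partial$.

The operator $\mathcal P$ is the tensor product of $P_4$ in each space direction and $P_3$ in time. Hence up to three differences in each space direction, and up to two in time, can be moved through $\mathcal P$, leaving a local convex combination. In time, $P_1w(n)=w(\lceil n/4\rceil)$ and the means are backward, so no time beyond $T$ is used.

Iterating proves the first claim, since the radii of the stencils form a geometric series. Applying one more difference gives

$$|f(z)-f(z')|\le\Big(\sum_i\frac{|x_i-x_i'|}h+\frac{|t-t'|}\tau\Big)\operatorname{osc}\mathcal Dw.$$

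This proves the bound on $\operatorname{osc}f$, and also the last estimate for $s\le h$. For $s>h$, that estimate follows from the first claim. ∎

### 6.2 The descent through the levels

Let $r_\ell$ and $\bar r_\ell$ be the residuals on level $\ell$ before and after smoothing. Then $r_L=r$, and (5) gives $r_{\ell-1}=\mathcal R\bar r_\ell$.

**Lemma 9.** *The descent is well defined, and each of its iterates $V$ satisfies $[\mathcal D(V-u)]_\beta\le\delta/2$ on its level. On all levels, $[r_\ell]_\beta\le C_\nu E$. For $\ell\ge1$,*

$$[\bar r_\ell]_\beta\le C_\nu E,\qquad [\bar r_\ell]_\alpha\le C_*\eta\,h_\ell^{\beta-\alpha}E. \tag{18}$$

*Proof.* We show by downward induction that

$$\|r_\ell-r\|\le C_1H_\ell\quad\text{on level }\ell, \tag{19}$$

with a constant $C_1$ of type $C_*$ to be fixed below. For $\ell=L$ this is trivial. Suppose that the descent has reached level $\ell\ge1$ and that (19) holds on all levels $j\ge\ell$. By (6), $[r_j]_\beta\le C_\nu E$ on these levels.

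*The iterates.* Let $c_j$ be the sum of the smoothing corrections on level $j$. As long as the iterates stay in $\mathcal B_{h_j}$, Lemma 5 bounds all residuals on that level by $C_\nu E$ in the $\beta$-norm. Hence $[c_j]_\beta\le C_\nu h_j^2E$, and the same holds for partial sums of the corrections. On a level $i\le j$, it follows that

$$[\mathcal Dc_j]_\beta\le C_*h_i^{-2}[c_j]_\beta\le C_\nu4^{i-j}E.$$

The iterate that enters level $i$ is $U+\sum_{j>i}c_j$, and these bounds are summable in $j$. By (17), applied one smoothing step at a time, all iterates on level $\ell$ satisfy $[\mathcal D(V-u)]_\beta\le\delta/2$. So does the iterate that enters level $\ell-1$.

*The residuals.* For $j\ge\ell$, Lemma 5 gives

$$\bar r_j=S^\nu(r_j-r)+S^\nu r+\xi_j,\qquad \|\xi_j\|\le C_\nu\delta h_j^\beta E\le\nu^{-1/2}H_j, \tag{20}$$

where the last inequality holds by the choice of $\delta$. Since $\|\mathcal Rr-r\|\le C_*h_j^\beta E$, Lemma 6 yields

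$$r_{j-1}-r=\mathcal RS^\nu(r_j-r)+\xi_j',\qquad \|\xi_j'\|\le C_*H_j.$$

We solve this recursion and apply Lemma 7:

$$\|r_{\ell-1}-r\|\le C_*\sum_{j\ge\ell}2^{\beta(j-\ell)/2}H_j\le C_*H_{\ell-1}.$$

The last constant does not depend on $C_1$, which has entered only the smallness conditions on $\delta$, $\varepsilon$ and $h_0$. We take it as $C_1$, and this closes the induction.

*The gain in regularity.* From (19), (20) and Lemma 6, we obtain

$$\|\bar r_\ell-r\|\le C_*H_\ell,\qquad \operatorname{osc}\bar r_\ell\le C_*\nu^{-1/2}H_\ell.$$

Two distinct grid points at distance $sh_\ell$ are joined by at most $C_*s^2$ steps between neighbors. Therefore

$$|\bar r_\ell(z)-\bar r_\ell(z')|\le C_*H_\ell\min\big\{s^2\nu^{-1/2},\ 1+(s/\sqrt\nu)^\beta\big\}\le C_*H_\ell(s\nu^{-1/4})^\alpha.$$

Here the first entry of the minimum is used for $s\le\nu^{1/4}$, and the second otherwise. Division by $(sh_\ell)^\alpha$ gives (18). ∎

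### 6.3 The two-grid error

By Lemmas 4(iii) and 9, each problem $\mathcal N_\ell(U_\ell^*)=g_\ell$ has a solution in $\mathcal B_{h_\ell}$. We have $U_L^*=U_{h_L}$, and $U_0^*$ is the function computed on the coarsest level. For $\ell\ge1$, we define the exact coarse correction and the two-grid error by

$$w_\ell:=U_{\ell-1}^*-\bar U_\ell\in X_{h_{\ell-1}},\qquad \chi_\ell:=U_\ell^*-\bar U_\ell-\mathcal Pw_\ell\in X_{h_\ell}.$$

**Lemma 10.** *We have $[\mathcal D\chi_\ell]_{\beta/2}\le C_*\eta\,h_\ell^{\beta/2}E$ and $\|\mathcal D\chi_\ell\|\le C\eta\,h_\ell^{3\beta/4}E$.*

*Proof.* We drop the index $\ell$ from $h,w,\chi,\bar r,\bar U$. By (5),

$$\mathcal N_{\ell-1}(\bar U+w)-\mathcal N_{\ell-1}(\bar U)=\mathcal R\bar r. \tag{21}$$

Lemma 4 gives $[\mathcal Dw]_\beta\le C_\nu E$. By Lemma 8 and (17), it follows that $\bar U+\mathcal Pw\in\mathcal B_h$.

Split $w=w'+w''$ with $\mathcal Lw'=\mathcal R\bar r$ on level $\ell-1$. The restriction does not increase Hölder norms. Lemmas 2 and 4(i) therefore give

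$$[\mathcal Dw']_\alpha\le C_*[\bar r]_\alpha+C_\nu E,\qquad [\mathcal Dw'']_\beta\le C_\nu\sqrt\delta\,E.$$

Together with (6) and (18), this shows that

$$\operatorname{osc}\mathcal Dw+\operatorname{osc}\bar r\le\big(C_*\eta+C_\nu h^{\alpha-\beta}+C_\nu\sqrt\delta\big)h^\beta E\le C_*\eta h^\beta E. \tag{22}$$

We next estimate the two-grid residual

$$f:=\mathcal N_\ell(U_\ell^*)-\mathcal N_\ell(\bar U+\mathcal Pw)=\bar r-\big(\mathcal N_\ell(\bar U+\mathcal Pw)-\mathcal N_\ell(\bar U)\big).$$

Given a fine point $z$ with $t>0$, choose a coarse point $z'$ with $t'>0$ and $|z-z'|\le C_*h$. Apply Lemma 4(ii) to the last bracket at $z$, and to (21) at $z'$. The two expansions compare as follows.

- By Lemma 8, both remainders are at most $C_*\operatorname{osc}\mathcal Dw+C_\nu\delta h^\beta E$.
- By the same lemma, $|\mathcal D\mathcal Pw(z)-\mathcal Dw(z')|\le C_*\operatorname{osc}\mathcal Dw$. By (7), the lower order blocks differ by at most $C_\nu hE$. The principal part of $\bar a$ is bounded by $C_*$, and its other blocks by $C$.
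- The two coefficients $\bar a$ differ by at most $C\delta h^\beta$. Indeed, $Du$ is $\alpha$-Hölder, the coarse differences of $\bar U-u$ are local averages of its fine differences, and $[\mathcal D(\bar U-u)]_\beta+[\mathcal Dw]_\beta\le\delta$. This difference multiplies a term of size $\|\mathcal Dw\|\le C_\nu E$.

Also $|\bar r(z)-\mathcal R\bar r(z')|\le C_*\operatorname{osc}\bar r$. Using (22), we conclude that

$$\|f\|\le C_*(\operatorname{osc}\mathcal Dw+\operatorname{osc}\bar r)+C_\nu\delta h^\beta E\le C_*\eta h^\beta E.$$

Lemma 4(i) with $\gamma=\beta/4$ and (6) give $\|\mathcal D\chi\|\le Ch^{-\beta/4}\|f\|$. With $\gamma=\beta/2$, we then get

$$[\mathcal D\chi]_{\beta/2}\le\big(C_*+Ch^{\beta/4}\big)h^{-\beta/2}\|f\|.$$

Both claims follow for small $h_0$. ∎

### 6.4 Convergence of the V-cycle

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\beta<\alpha/2$ and $0<\omega<1$. There are constants $\nu_0$ and $C_*$, depending only on $d,m,\alpha,\beta,\sigma,\omega$, the scheme and $\mathcal K$, such that*

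$$\rho:=C_*\nu^{-(\alpha-2\beta)/4}\le\tfrac12\qquad\text{for }\nu\ge\nu_0,$$

*and such that the following holds. For each $\nu\ge\nu_0$ there are $\bar h,\bar\varepsilon,C>0$, depending also on $F$, $u$ and $T$, with these properties for all $h_0\le\bar h$, all $L\ge1$ and $h=h_L$.*

*(i) The discrete solution $U_h$ exists and satisfies (13).*

*(ii) If $U^0-U_h\in X_h$ and $[\mathcal D(U^0-U_h)]_\beta\le\bar\varepsilon$, then the iterates $U^k$ of the V-cycle of Section 3 are well defined, and*

$$[\mathcal N_h(U^{k+1})]_\beta\le\rho\,[\mathcal N_h(U^k)]_\beta,$$

$$\|\mathcal D(U^k-U_h)\|+[\mathcal D(U^k-U_h)]_\beta\le C\rho^k\,[\mathcal D(U^0-U_h)]_\beta.$$

*Proof.* Part (i) was shown in Section 4. For (ii), consider the cycle studied above. Let $e_\ell$ be $U_\ell^*$ minus the function returned on level $\ell$. Then $e_0=0$ and $e_\ell=\chi_\ell+\mathcal Pe_{\ell-1}$, so that

$$e_L=\sum_{\ell=1}^L\mathcal P^{L-\ell}\chi_\ell.$$

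For two points at distance $s$, Lemmas 8 and 10 give

$$|\mathcal De_L(z)-\mathcal De_L(z')|\le C_*\eta E\Big(\sum_{h_\ell\le s}(sh_\ell)^{\beta/2}+\sum_{h_\ell>s}sh_\ell^{\beta-1}\Big)\le C_*\eta E\,s^\beta.$$

Both sums are geometric, so the constant does not depend on $L$. The same lemmas give $\|\mathcal De_L\|\le C\eta h_0^{3\beta/4}E$.

By (13) and (17), the new iterate $U_h-e_L$ belongs to $\mathcal B_h$. For small $h_0$, Lemma 4(i) then yields

$$[\mathcal N_h(U_h-e_L)]_\beta\le C_*[\mathcal De_L]_\beta+C\|\mathcal De_L\|\le C_*\eta E.$$

The last constant defines $\rho$, and we choose $\nu_0\ge\nu_1$ so that $\rho\le1/2$. We have shown that the cycle maps the set

$$\mathcal U_h:=\{U\in\mathcal B_h:[\mathcal N_h(U)]_\beta\le\varepsilon\}$$

into itself and reduces the residual there by the factor $\rho$.

By Lemma 4(i), the quantities $[\mathcal N_h(U)]_\beta$ and $[\mathcal D(U-U_h)]_\beta$ are equivalent on $\mathcal B_h$, uniformly in $h$. Since $[\mathcal D(U_h-u)]_\beta\le\delta/2$, the set $\mathcal U_h$ contains a ball of fixed radius $\bar\varepsilon$ around $U_h$. The same equivalence and (6) give the error estimate. ∎

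## 7 Complexity and necessity of the stability condition

### 7.1 Nested iteration

Let $\tilde U_0:=U_{h_0}$ be computed by time stepping. For $\ell=1,\dots,L$, let $\tilde U_\ell$ be the result of $k_0$ V-cycles for $\mathcal N_\ell(U)=0$, started from

$$U_\ell^0:=u_0+\tilde{\mathcal P}(\tilde U_{\ell-1}-u_0),\qquad \tilde{\mathcal P}:=\mathcal M_x\mathcal I.$$

Let $N$ be the number of unknowns on the finest space-time grid. We count each arithmetic operation, and each evaluation of $F$ or $u_0$, as one unit of work. The depth is the length of the longest chain of dependent operations.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\nu\ge\nu_0$ and a sufficiently small $h_0$. There is $k_0$, independent of $L$, such that with $h=h_L$*

$$\tilde U_L\in\mathcal U_h,\qquad [\mathcal D(\tilde U_L-u)]_\beta\le Ch^{\alpha-\beta}.$$

*After $k$ further cycles, the iterate $U^k$ satisfies $\|\mathcal D(U^k-U_h)\|\le C2^{-k}h^{\alpha-\beta}$.*

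*If the Runge–Kutta method is explicit, then computing $\tilde U_L$ takes work $O(N)$ and depth $O(\log^2N)$. Each further cycle takes work $O(N)$ and depth $O(\log N)$. In particular, $U_h$ is obtained to accuracy $\epsilon\in(0,1)$ in the maximum norm with work $O(N\log(2/\epsilon))$ and depth $O(\log N\,\log(N/\epsilon))$. The implied constants do not depend on $L$ or $\epsilon$.*

*Proof.* We show by induction that $\tilde U_\ell\in\mathcal B_{h_\ell}$ and $[\mathcal N_\ell(\tilde U_\ell)]_\beta\le h_\ell^{\alpha-\beta}$. This is clear for $\ell=0$. If it holds on level $\ell-1$, then $[\mathcal D(\tilde U_{\ell-1}-u)]_\beta\le Ch_\ell^{\alpha-\beta}$ by Lemmas 3 and 4. With $w:=u-u_0$, we have

$$U_\ell^0-u=\tilde{\mathcal P}(\tilde U_{\ell-1}-u)+(\tilde{\mathcal P}w-w).$$

As in Lemma 8, the blocks of $\mathcal D\tilde{\mathcal P}v$ are local convex combinations of those of $\mathcal Dv$. Only one level is involved, so this implies $[\mathcal D\tilde{\mathcal P}v]_\beta\le C_*[\mathcal Dv]_\beta$.

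For $t>0$, each block of $\mathcal D\tilde{\mathcal P}w(z)$ and of $\mathcal Dw(z)$ is an average of the corresponding derivative of $w$. The averages are taken over points of $\mathbb R^d\times[0,T]$ within $C_*h_\ell$ of $z$. Hence $\|\mathcal D(\tilde{\mathcal P}w-w)\|\le Ch_\ell^\alpha$, and (6) gives $[\mathcal D(U_\ell^0-u)]_\beta\le Ch_\ell^{\alpha-\beta}$.

For small $h_0$, it follows that $U_\ell^0\in\mathcal U_{h_\ell}$, with residual at most $C_2h_\ell^{\alpha-\beta}$ for a constant $C_2$ independent of $\ell$. Any $k_0\ge\log_2C_2$ closes the induction. The error bounds follow from Lemma 4(i) and the contraction on $\mathcal U_h$.

For an explicit method, the maps $\mathcal N_\ell$, $\mathcal R$ and $\mathcal P$ take constant work per grid point and constant depth. The number of grid points decreases by the factor $2^{d+2}$ from one level to the next, and level $0$ has a fixed size. Summation over the levels gives the stated costs. ∎

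*Remark 3.* Sequential time stepping needs $T/\tau\asymp N^{2/(d+2)}$ consecutive steps. For implicit methods, the depth bounds of Theorem 2 remain valid as bounds on the number of rounds of simultaneous calls to the time stepper.

### 7.2 The heat equation

For the heat equation we can say exactly which Runge–Kutta methods lead to uniform contraction, in any dimension.

**Theorem 3.** *Consider the periodic heat equation $\partial_tu=\Delta u+f$ with second order centered differences. Let $0<\beta<1/2$ and $0<\omega<1$, and assume that $I+\zeta\mathsf a$ is invertible for $0\le\zeta\le4d\sigma$. The following are equivalent.*

*(a) $|R(-\zeta)|<1$ for $0<\zeta\le4d\sigma$.*

*(b) There are $\nu$, $h_0$ and $\rho<1$ such that, for every $L$ and every starting value, one V-cycle reduces $[\mathcal N_L(U)]_\beta$ at least by the factor $\rho$.*

*Proof.* The cycle has the form $U\mapsto U+Br$, where $r$ is the residual and $B$ is linear and independent of the data. The new residual is $(I-\mathcal LB)r$. If (a) holds, we apply Theorem 1 to $u=0$, $f=0$ and some $\alpha\in(2\beta,1)$. Linearity then gives (b).

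Assume (b), and let $h=h_L$. In the rest of the proof, constants may depend on $\nu$, $h_0$ and $\rho$. Since $\mathcal L^{-1}=B\sum_{k\ge0}(I-\mathcal LB)^k$, the bounds (6) show that each $r\in X_h$ satisfies

$$\mathcal L^{-1}r=B\tilde r\quad\text{for some }\tilde r\text{ with }\|\tilde r\|\le Ch^{-\beta}\|r\|. \tag{23}$$

Suppose that (a) fails. The real symbol $\hat G(\theta)=R\big(-4\sigma\sum_i\sin^2(\theta_i/2)\big)$ then attains its maximum modulus $\mu\ge1$ at some $\theta^*\in[-\pi,\pi]^d\setminus\{0\}$. Choose $\theta\in2\pi h\mathbb Z^d$ within $O(h)$ of $\theta^*$. As $\theta^*$ is a critical point of the periodic function $\hat G$, we have $|\hat G(\theta)|\ge\mu-Ch^2$.

Let $s$ be the sign of $\hat G(\theta)$, and put $r(x,n\tau):=s^ne^{i\theta\cdot x/h}$ for $n\ge1$. Complex data are allowed by linearity. Then $v:=\mathcal L^{-1}r$ is given by

$$v(x,n\tau)=\tau\,r(x,n\tau)\sum_{j=0}^{n-1}|\hat G(\theta)|^j.$$

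If $\mu>1$, then $\|v\|$ grows exponentially in $h^{-2}$. However, the norm of $B$ is at most $C^L=h^{-O(1)}$, because each level applies a fixed number of bounded operators. This contradicts (23).

If $\mu=1$, then $|v(x,t)|\ge ct$. Let $\|\cdot\|_2$ be the root mean square over one period and $0<t\le T$. For an index $i$ with $\theta_i^*\ne0$, we get $\|\partial_iv\|_2\ge c/h$.

On the other hand, $S$, $\mathcal R$ and the operators $P_j$ of Lemma 8 now have norm at most one for $\|\cdot\|_2$. We have $B\tilde r=\sum_{\ell=0}^L\mathcal P^{L-\ell}c_\ell$, where $c_0$ is the correction on the coarsest level. The smoothing corrections satisfy $\|c_\ell\|_2\le\nu\tau_\ell\|\tilde r\|_2$ for $\ell\ge1$. Thus

$$\|\partial_iv\|_2\le\sum_{\ell=0}^L\|\partial_ic_\ell\|_2\le\Big(C+2\nu\sigma\sum_{\ell\ge1}h_\ell\Big)\|\tilde r\|_2\le Ch^{-\beta}.$$

This is again a contradiction as $L\to\infty$. ∎

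*Remark 4.* Stability of the time stepper alone is not sufficient. Forward Euler is stable for $\sigma\le1/(2d)$, while (b) holds exactly for $\sigma<1/(2d)$.

*Remark 5.* In the setting of Theorem 3, all components of the cycle commute with the reflections $x_i\mapsto-x_i$. By odd extension, (a) therefore implies (b) also for Dirichlet conditions on a cube. This includes the initial-boundary value problem considered in [6].

## 8 Conclusion

We proved that the coarsening $(\tau,h)\to(4\tau,2h)$ gives a V-cycle that converges locally, independently of the number of levels, for classical periodic solutions of fully nonlinear parabolic systems. The result holds for explicit and implicit schemes under the strict von Neumann condition, and the algorithm uses the equation only through its time stepper. For explicit schemes, nested iteration yields linear work per digit and polylogarithmic depth.

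The constants have not been optimized, and we report no numerical experiments. In particular, the proof does not show that the few smoothing steps used in practice are enough. The constants depend on $\sigma$, and the admissible coarsest grid depends on the solution and on $T$. It remains open to treat general boundary conditions, to obtain uniformity as $\sigma\to\infty$ for L-stable methods, and to allow nondifferentiable nonlinearities such as those of Bellman equations.

## References

1. A. Ashyralyev, P. E. Sobolevskii, *Well-Posedness of Parabolic Difference Equations*, Birkhäuser, 1994.
2. P. Benedusi, M. Minion, R. Krause, An experimental comparison of a space-time multigrid method with PFASST for a reaction-diffusion problem, arXiv:2006.12883.
3. N. Beranek, R. Smeets, R. Stevenson, Quasi-optimal time-space discretizations for a class of nonlinear parabolic PDEs, arXiv:2509.08645.
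4. A. Brandt, Multi-level adaptive solutions to boundary-value problems, *Math. Comp.* 31 (1977).
5. A. S. Cavaretta, W. Dahmen, C. A. Micchelli, Stationary subdivision, *Mem. Amer. Math. Soc.* 93 (1991).
6. B. Chaudet-Dumas, M. J. Gander, A. Pogoželskytė, An optimized Space-Time Multigrid algorithm for parabolic PDEs, arXiv:2302.13881.
7. R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan, J. B. Schroder, Parallel time integration with multigrid, *SIAM J. Sci. Comput.* 36 (2014).
8. R. D. Falgout, T. A. Manteuffel, B. O'Neill, J. B. Schroder, Multigrid reduction in time for nonlinear parabolic problems: a case study, *SIAM J. Sci. Comput.* 39 (2017).
9. T. Funaki, S. Sethuraman, Schauder estimate for quasilinear discrete PDEs of parabolic type, arXiv:2112.13973.
10. M. J. Gander, M. Neumüller, Analysis of a new space-time parallel multigrid algorithm for parabolic problems, *SIAM J. Sci. Comput.* 38 (2016).
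11. W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, 1985.
12. E. Hairer, G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.
13. G. Horton, S. Vandewalle, A space-time multigrid method for parabolic partial differential equations, *SIAM J. Sci. Comput.* 16 (1995).
14. F. John, On integration of parabolic equations by difference methods, *Comm. Pure Appl. Math.* 5 (1952).
15. J. M. Lane, R. F. Riesenfeld, A theoretical development for the computer generation and display of piecewise polynomial surfaces, *IEEE Trans. Pattern Anal. Mach. Intell.* 2 (1980).
16. G. Li, Q. Lin, S.-L. Wu, Z. Zhou, Linear convergence of parareal algorithm for semilinear parabolic equations, arXiv:2606.03516.
17. J.-L. Lions, Y. Maday, G. Turinici, Résolution d'EDP par un schéma en temps « pararéel », *C. R. Acad. Sci. Paris Sér. I Math.* 332 (2001).
18. C. Lubich, A. Ostermann, Multi-grid dynamic iteration for parabolic equations, *BIT* 27 (1987).
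19. Y. Notay, Rigorous convergence proof of space-time multigrid with coarsening in space, *Numer. Algorithms* 89 (2022).
20. A. Reusken, On maximum norm convergence of multigrid methods for elliptic boundary value problems, *SIAM J. Numer. Anal.* 31 (1994).
21. R. van Venetië, J. Westerdiep, A parallel algorithm for solving linear parabolic evolution equations, arXiv:2009.08875.
22. O. B. Widlund, Stability of parabolic difference schemes in the maximum norm, *Numer. Math.* 8 (1966).
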